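# Width and Out-Degree in Asynchronous Bisimulation Metric Computation

Claude

*Autonomous unpublished manuscript*

## 1 Partition runs

Let $\mathcal M=\{S,A,P,R,\gamma\}$ be a finite MDP with rewards in $[0,1]$ and $0<\gamma<1$. For $h:S\times S\to\mathbb R_{\ge0}$, put

$$F(h)(x,y)=\max_{a\in A}\big(|R_{xa}-R_{ya}|+\gamma\,\mathcal T(h,P_{xa},P_{ya})\big),$$

where $\mathcal T(h,P,Q)$ is the least expected value of $h$ under a coupling of $P$ and $Q$. The functional $F$ is a monotone $\gamma$-contraction, and its fixed point $d^*$ is the bisimulation metric [Ferns et al., 2004]. In particular,

$$0\le d^*-F^T(0)\le\varepsilon_T,\qquad\text{where }\varepsilon_T=\frac{\gamma^T}{1-\gamma}.$$

Ruan et al. [2014], building on Comanici et al. [2012], store the iterates on a partition of $S$ that is refined during the computation. Their synchronous algorithm processes every block at each step. Their asynchronous algorithm processes only two blocks, and they prove that it converges if every pair of states is updated infinitely often. Ruan et al. [2015] report experimental savings in time and memory with this approach. We ask how many blocks the *best* schedule needs to reach a given accuracy.

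**Definition 1.** The *signature* of a state $x$ with respect to a partition $\Pi$ consists of the rewards $R_{xa}$ and the probabilities $P_{xa}(C)$, for $a\in A$ and $C\in\Pi$.

**Definition 2.** A *run* is a finite sequence $(\Pi_t,h_t)$ starting from $\Pi_0=\{S\}$ and $h_0=0$. Step $t$ *selects* one or more blocks of $\Pi_{t-1}$, with union $U_t$, and does the following.

(1) It *updates* the pairs in $U_t\times U_t$: on these $h_t=F(h_{t-1})$, and elsewhere $h_t=h_{t-1}$.

(2) It forms $\Pi_t$ by splitting each selected block according to signatures with respect to $\Pi_{t-1}$.

The run has *width* $w$ if no step selects more than $w$ blocks. Its *error* is $\|d^*-h_t\|_\infty$ after the last step.

Selecting all blocks at every step gives the synchronous algorithm, whose partitions we denote by $\Sigma_t$. Selecting two blocks at every step after the first gives the asynchronous algorithm [Ruan et al., 2014, definition 22 and lemma 24]. We keep the discount factor throughout, as in section 1 of that paper.

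**Lemma 3 (Basic properties).** Every run satisfies the following.

(1) $h_{t-1}\le h_t\le d^*$.

(2) Call a stretch of steps that updates every pair a *sweep*. After $T$ consecutive sweeps, the error is at most $\varepsilon_T$.

(3) $\Sigma_t$ refines $\Pi_t$.

(4) $h_t(x,y)=0$ if and only if $x$ and $y$ share a block of $\Pi_t$.

*Proof.* Part (1) is lemmas 6 and 7 of Ruan et al. [2014]. By (1) and the monotonicity of $F$, a sweep that starts with $h\ge F^j(0)$ ends with $h\ge F^{j+1}(0)$. This gives (2). Part (3) follows by induction, because equal signatures remain equal when the partition is made coarser.

Part (4) holds for $t=0$. If it holds for $t-1$, then $\mathcal T(h_{t-1},P,Q)=0$ exactly when $P$ and $Q$ agree on all blocks of $\Pi_{t-1}$. So $F(h_{t-1})(x,y)=0$ exactly when $x$ and $y$ have the same signature. This settles pairs within a selected block. Pairs within an unselected block stay at zero, and pairs in different blocks stay positive by (1). ∎

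By (4), states in different blocks have different rows in $h_t$. Hence no coarser partition can represent the same iterate exactly.

We prove three results.

- **Width cannot in general be reduced (section 2).** For every $\gamma$ and $T$, there are arbitrarily large Markov chains with $|\Sigma_t|\le2^t$ for all $t$ on which every run of width $w$ and error at most $\varepsilon_{T+1}$ has at least $(1-8w/2^T)|S|$ singleton blocks. On a second family the threshold is exact: the number of blocks needed stays bounded if and only if the width is enough for the synchronous algorithm itself.
- **Bounded out-degree prevents this (section 3).** If every state has at most $\Delta$ successors, some run of width two reaches error $\varepsilon_T$ with a number of blocks bounded in terms of $T$, $\Delta$ and the growth of $|\Sigma_t|$ alone.
- **Very small out-degree is enough to cause it (section 4).** For each fixed width, there are deterministic MDPs of out-degree at most $2\log^*|S|$ on which any error below $\varepsilon_1$ requires $|S|/4$ blocks.

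Here $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\log^*N$ is the least $j$ with $\operatorname{tow}(j)\ge N$. The lower bounds hold even for schedules chosen with full knowledge of the MDP. They concern the exact runs of definition 2, and do not cover methods that merge nearby states.

The closest published lower bounds that we know are those of Berkholz et al. [2017] and Groote et al. [2023]. They show that computing exact bisimilarity by partition refinement costs $\Omega((m+n)\log n)$ on systems with $n$ states and $m$ transitions. In that problem the final partition is the same for every schedule. At a fixed accuracy, its size depends on the schedule.

## 2 Schedules of bounded width

In this section, we construct chains in which every selected block splits, unless it is a singleton. The blocks then shrink so quickly that all later steps together reach only a small fraction of the pairs before both states become singletons. We first isolate this count.

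**Definition 4.** A *tree* on $\Omega\subseteq S$ is a sequence of successively finer partitions of $\Omega$, indexed by *depths* $k=0,\dots,n$. The partition of depth $k$ has $N_k$ *cells* of equal size, and $N_0<\dots<N_n=|\Omega|$.

A stretch of a run *follows* the tree with *lifetimes* $\ell_k$ if every block that meets $\Omega$ meets it in a cell, and each cell of depth $k<n$ arises from a selected block at most $\ell_k$ times. The *depths* of an update of $(x,y)\in\Omega^2$ are the depths of the cells of $x$ and $y$ just before it.

**Lemma 5 (Counting).** Suppose a stretch of width $w$ follows a tree, and let $k<n$ and $k\le k'\le n$. The pairs that receive an update with one depth equal to $k$ and the other at least $k'$ form at most a fraction $2w\ell_k/N_{k'}$ of $\Omega^2$.

*Proof.* Cells of depth $k$ are selected at most $\ell_kN_k$ times in total. Each time, at most $w$ cells of depth at least $k'$ are selected. Each of these accounts for at most a fraction $2/(N_kN_{k'})$ of the ordered pairs. ∎

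The next construction adapts the *bisplitters* of Groote et al. [2023, definition 4.1], and lemma 7 corresponds to their lemma 4.3. We replace their actions by rare transitions of a single chain and allow larger alphabets.

**Definition 6.** Fix integers $q_1=2$ and $q_2,q_3,\ldots\ge2$, and put $N_k=q_1\cdots q_k$, with $N_0=1$. Fix $0<\rho<\gamma$, and define $\delta$ by $\rho=\gamma(1-2\delta)$.

The Markov chain $\mathcal M_n$ has the words $x=x_1\cdots x_n$, with $0\le x_i<q_i$, as its states. The reward at $x$ is $x_1$. For each $1\le i<n$, the chain moves from $x$ to

$$f_i(x)=x_1\cdots x_{i-1}\,\big((x_i+1)\bmod q_i\big)\,0\cdots0$$

with probability $\delta\,2^{-i}x_{i+1}/q_{i+1}$. With the remaining probability, which is at least $1-\delta$, it stays at $x$.

The sets of words with a given prefix of length $k$ are the cells of depth $k$ of a tree on $S$.

**Lemma 7 (Splitting).** In any run on $\mathcal M_n$, the block of a state that has been selected $r$ times is its cell of depth $\min(r,n)$. Thus every run follows the tree with lifetimes $1$, and $|\Sigma_t|=N_t$ for $t\le n$.

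*Proof.* The first step splits $S$ according to $x_1$. Suppose a selected block $C$ is a cell of depth $k$, where $1\le k<n$, and consider the moves from $x\in C$.

- If $i>k$, then $f_i(x)\in C$.
- If $i<k$, then $f_i(x)$ and its probability are the same for all $x\in C$.
- The state $f_k(x)$ is the same for all $x\in C$ and lies outside $C$. Its probability is a strictly increasing function of $x_{k+1}$.

So two states of $C$ have the same signature exactly when they agree in position $k+1$. ∎

Call $(x,y)$ an *opposite* pair if $x_1\ne y_1$. Half of all ordered pairs are opposite.

**Lemma 8 (Error).** If an opposite pair $(x,y)$ has been updated at most $T$ times by step $t$, then

$$d^*(x,y)-h_t(x,y)\ge\frac{\rho^T}{1-\rho}.$$

*Proof.* Every coupling of $P_x$ and $P_y$ gives $(x,y)$ mass at least $1-2\delta$. Hence $d^*(x,y)\ge1+\rho\,d^*(x,y)$, so the initial error at this pair is at least $1/(1-\rho)$.

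Let $\pi$ be an optimal coupling for $d^*$. For any $h\le d^*$,

$$\begin{aligned}
d^*(x,y)-F(h)(x,y)&\ge\gamma\sum_{u,v}\pi(u,v)\big(d^*(u,v)-h(u,v)\big)\\
&\ge\rho\,\big(d^*(x,y)-h(x,y)\big).
\end{aligned}$$

Each update therefore retains at least a fraction $\rho$ of the error. ∎

For the rest of this section, fix $T\ge1$ and $0<\varepsilon<\varepsilon_T$. Choose $\rho<\gamma$ with $\rho^T/(1-\rho)>\varepsilon$, and let $n>T$. By lemma 8, a run of error at most $\varepsilon$ updates every opposite pair at least $T+1$ times.

**Theorem 9 (Lower bound).** Every run on $\mathcal M_n$ of width $w$ and error at most $\varepsilon$ has at least

$$\Big(1-\frac{8w}{N_T}\Big)|S|\ \text{ singleton blocks}\qquad\text{and}\qquad\Big(1-\frac{8w}{N_T}\Big)\frac{|S|^2}{2w^2}\ \text{ steps}.$$

*Proof.* By lemma 7, both depths of the $(T+1)$st update of a pair are at least $T$. By lemma 5, the fraction of pairs for which one of these depths is less than $n$ is at most

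$$\sum_{k=T}^{n-1}\frac{2w}{N_k}\le\frac{4w}{N_T}.$$

So at least $(\frac12-\frac{4w}{N_T})|S|^2$ opposite pairs are updated while both states are singleton blocks. One step updates at most $w^2$ such pairs, which gives the bound on steps.

If the run ends with $\sigma|S|$ singleton blocks, these form at most $\sigma^2|S|^2/2$ opposite pairs. Hence $\sigma\ge\sigma^2\ge1-8w/N_T$. ∎

For example, let every $q_i$ be $2$, and take $T=5$ and $\varepsilon=\varepsilon_6$. The synchronous algorithm reaches this accuracy in six steps, with 64 blocks. Every schedule for the two-block algorithm needs at least $|S|/2$ blocks and $|S|^2/16$ steps, however large $|S|=2^n$ is.

When the alphabets grow, a single early departure from the synchronous schedule is enough to force linearly many blocks.

**Theorem 10 (One asynchronous step).** Suppose $6wN_T^2\le N_{T+1}$. If a run on $\mathcal M_n$ of width $w$ and error at most $\varepsilon$ leaves a block unselected in one of its first $T+1$ steps, then it has at least $|S|/N_T$ singleton blocks.

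*Proof.* Let $t$ be the first such step. Then $2\le t\le T+1$, and all blocks of $\Pi_{t-1}$ have depth $t-1$. Joining blocks of different rewards gives a connected graph. So there are an unselected block $C$ and a selected block $C'$ with different rewards. The set

$$E=(C\times C')\cup(C'\times C)$$

consists of opposite pairs and is at least a fraction $2/N_T^2$ of $S^2$.

The $(T+1)$st update of a pair in $E$ occurs after step $t$, and step $t$ selected just one of its two states. So both depths of that update are at least $T$, and one is at least $T+1$. By lemma 5, the fraction of $S^2$ that receives such an update with a depth less than $n$ is at most

$$\frac{2w}{N_{T+1}}+\sum_{k=T+1}^{n-1}\frac{2w}{N_k}\le\frac{6w}{N_{T+1}}\le\frac1{N_T^2}.$$

Thus at least half of the pairs in $E$ end as pairs of singleton blocks. At least half of $C$ and half of $C'$ are therefore singletons, and $|C|=|C'|\ge|S|/N_T$. ∎

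**Corollary 11 (Exact threshold).** Take $q_{k+1}=6N_k^2$ for $k\ge1$, and $\varepsilon=\varepsilon_{T+1}$. The least number of blocks in a run on $\mathcal M_n$ of width $w$ and error at most $\varepsilon$ is

- at most $N_{T+1}$, independently of $n$, if $w\ge N_T$;
- at least $|S|/N_T$ if $w<N_T$.

*Proof.* The first $T+1$ synchronous steps have width $N_T$ and produce $N_{T+1}$ blocks. A run of smaller width cannot perform all of them. It also satisfies $6wN_T^2\le6N_T^3=N_{T+1}$, so theorem 10 applies. ∎

**Remark 12.** In these results the entire sequence $N_1,N_2,\dots$ stays fixed as $n$ grows. So the gap persists if the synchronous algorithm is charged for any fixed number of additional steps.

## 3 Bounded out-degree

In this section, we show that a gap of this kind requires unbounded out-degree. We construct a schedule of width two that completes a sweep in a controlled number of steps. The idea is to charge each failure to update a pair to a split among the few states near it.

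Write $x\to y$ if $P_{xa}(y)>0$ for some action $a$. The MDP has *out-degree* $\Delta$ if every $x$ has at most $\Delta$ such successors. Let $B_i(x)$ be the set of states reachable from $x$ in at most $i$ moves, including $x$ itself. Then $|B_2(x)|\le b$, where $b=1+\Delta+\Delta^2$.

If $\Pi_1$ has only one block, then $d^*=0$. We may therefore assume that the first step has been made and that there are at least two blocks.

**Definition 13.** A *round* is a stretch of at most $m^2$ steps, where $m$ is the number of blocks at its start. A function is *visible* on a union of current blocks if it is constant on each of those blocks.

Let $U$ be a union of at least two blocks, with a visible real-valued *key*. A *pass* over $U$ proceeds as follows.

(1) Select a block $C\subseteq U$ of least key, together with any other block in $U$. This is the *turn* of the states of $C$.

(2) List the resulting blocks in $U\setminus C$ by increasing key. Select each in its *turn*, together with any current block inside $C$.

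When no key is specified, we use a constant key.

A pass takes two rounds and changes no block outside $U$. The turn of a state comes after the turns of all states of smaller key. States that share a block after their turn had the same signature at that turn. In particular, they have the same signature with respect to the partition at the start of the pass.

**Definition 14.** The schedule is divided into *phases*. At the start of a phase, number the blocks, and let $\operatorname{id}(x)$ be the number of the block of $x$. This function stays fixed during the phase.

A state $x$ is *intact* as long as any two states of $B_2(x)$ with the same id share a current block. A set $U$ is *thin* if, on every path $x\to u\to v$ inside $U$, at least two of the three ids are equal.

Each phase covers all pairs by a few thin sets, and then updates the intact pairs within each set. We find the sets by greedy colouring.

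**Lemma 15 (Colouring).** In $O(\Delta^3)$ passes over $S$, one can make visible a colouring $c$ with at most $\kappa=(\Delta+1)^2(\Delta^2+1)^{2\Delta}$ colours such that every path $x\to u\to v$ with three distinct ids has three distinct colours.

*Proof.* Let $\operatorname{mex}X$ be the least nonnegative integer outside $X$. Define recursively

$$\chi^-(x)=\operatorname{mex}\{\chi^-(u):x\to u,\ \operatorname{id}(u)<\operatorname{id}(x)\}\in\{0,\dots,\Delta\}.$$

A pass with key $\operatorname{id}$ makes $\chi^-$ visible. Indeed, at the turn of $x$ it is already visible on states of smaller id, and the signature of $x$ determines which blocks contain its successors.

Obtain $\chi^+$ in the same way with $-\operatorname{id}$ in place of $\operatorname{id}$, and put $\chi=(\chi^-,\chi^+)$. Then $\chi(x)\ne\chi(u)$ whenever $x\to u$ and the ids differ. These passes also make visible the set of ids of the successors of each state $u$. List this set in increasing order as $\iota_1(u),\dots,\iota_\Delta(u)$, repeating the last entry if necessary.

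Now fix $k\le\Delta$ and a value $\alpha$ of $\chi$. For $\chi(u)\ne\alpha$ and $\chi(x)=\alpha$, define recursively

$$\begin{aligned}
V(u)&=\{\psi_k^-(v):u\to v,\ \chi(v)=\alpha,\ \operatorname{id}(v)=\iota_k(u)\},\\
\psi_k^-(x)&=\operatorname{mex}\bigcup\{V(u):x\to u,\ \chi(u)\ne\alpha,\ \iota_k(u)<\operatorname{id}(x)\}.
\end{aligned}$$

Then $\psi_k^-(x)\le\Delta^2$. Give each such $x$ the key $\operatorname{id}(x)$ and each such $u$ the key $\iota_k(u)+\frac12$. Each formula uses only visible data and values at successors of smaller key. So one pass makes $V$ and $\psi_k^-$ visible on their domains.

Do this for every $\alpha$ and $k$, and obtain $\psi_k^+$ likewise with the order of the ids reversed. Let $c$ consist of $\chi$ and all the $\psi_k^\pm$. We have used $2+2\Delta(\Delta+1)^2$ passes at most.

Consider a path $x\to u\to v$ with distinct ids. The value $\chi(u)$ differs from both $\chi(x)$ and $\chi(v)$. If $\chi(x)=\chi(v)$, choose $k$ with $\iota_k(u)=\operatorname{id}(v)$. Then $\psi_k^-$ distinguishes $x$ from $v$ if $\operatorname{id}(v)<\operatorname{id}(x)$, and $\psi_k^+$ does so otherwise. ∎

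The next proof uses the standard random construction of cover-free families. The use of such families in local colouring goes back to Linial [1992].

**Lemma 16 (Thin sets).** After two more passes over $S$, there are $O(\Delta^8)$ thin sets, each a union of blocks, such that any two states lie together in one of them.

*Proof.* The two passes make the set $c(B_2(x))$ visible. For a set $Z$ of colours, put

$$U_Z=\{x:c(x)\in Z,\ |c(B_2(x))\cap Z|\le2\}.$$

This is a union of blocks. A path $x\to u\to v$ in $U_Z$ has at most two colours, so $U_Z$ is thin by lemma 15. Moreover, $x,y\in U_Z$ whenever

$$Z\cap c\big(B_2(x)\cup B_2(y)\big)=\{c(x),c(y)\}.$$

Put each colour in $Z$ independently with probability $p=1/(2b)$. The displayed condition then holds with probability at least $p^2(1-p)^{2b}\ge1/(16b^2)$. As $x$ and $y$ vary, there are at most $\kappa^{2b+2}$ different conditions. By a union bound, some family of $O(b^3\log\kappa)=O(\Delta^8)$ sets $Z$ contains a solution to each of them. ∎

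**Lemma 17 (Covering).** Let $U$ be a thin union of at least two blocks. There are five rounds that update every pair of states in $U$ that have different ids and are both intact at the end of these rounds.

*Proof.* Let $Q_0$ be the current partition. Make two passes over $U$, and let $Q_1$ and $Q_2$ be the resulting partitions. For $i=1,2$, states of $U$ that share a block of $Q_i$ have the same signature with respect to $Q_{i-1}$.

We claim that, as long as only blocks inside $U$ are selected, the intact states of each block of $Q_2$ in $U$ lie in a single current block.

Given the claim, one more round suffices. Go through the pairs of distinct blocks of $Q_2$ in $U$. Whenever both still contain intact states, select the two current blocks that contain those states.

To prove the claim, suppose $x,x'\in U$ share a block of $Q_2$ and are intact at time $t$. They were then intact at all earlier times in the phase. Call $u\in B_1(x)\cap U$ and $u'\in B_1(x')\cap U$ *partners* if they share a block of $Q_1$. The states $x,x'$ are partners. Since they have the same signature with respect to $Q_1$, every state of $B_1(x)\cap U$ has a partner.

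We show by induction, from the time of $Q_1$ until time $t$, that all partners share a current block. This holds at the start by definition. For the inductive step, it suffices to show that partners $u,u'$ have the same current signature.

They have the same signature with respect to $Q_0$. So let $D\in Q_0$ contain a successor $v$ of $u$. We need only show that all successors of $u$ and $u'$ in $D$ lie in one current block. If $D$ is outside $U$, it is still a block.

Suppose $D\subseteq U$. We first check that $D$ meets $B_1(x)$. This is immediate if $u=x$. Otherwise $x\to u\to v$ is a path in $U$, so two of these states have the same id. Since $x$ is intact, those two share a current block, and hence a block of $Q_1$.

- If $v$ is one of the two, then $D$ contains $x$ or $u$.
- If they are $x$ and $u$, then these have the same signature with respect to $Q_0$, so $x$ has a successor in $D$.

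Choose $z\in D\cap B_1(x)$ and a partner $z'$, which also lies in $D$. All states of $D$ have the same id. Since $x$ is intact, the successors of $u$ in $D$ lie in the current block of $z$. Since $x'$ is intact, those of $u'$ lie in the current block of $z'$. These two blocks coincide by the induction hypothesis. ∎

**Theorem 18 (Upper bound).** There is an absolute integer constant $c_0$ with the following property. Suppose an MDP has out-degree $\Delta$ and $|\Sigma_t|\le\varphi(t)$ for all $t$, where $\varphi:\mathbb N\to\mathbb N$ is nondecreasing. Put $g(t)=t+\varphi(t)^2$. For every $T\ge1$, some run of error at most $\varepsilon_T$ selects exactly two blocks at each step after the first, and has at most

$$L=g^{(c_0T\Delta^{10})}(1)$$

steps and at most $\varphi(L)$ blocks. Here $g^{(j)}$ is the $j$-fold iterate of $g$.

*Proof.* A phase applies lemmas 15 and 16, and then applies lemma 17 to each thin set that has at least two blocks. It takes $O(\Delta^8)$ rounds. We show that $2b-1$ consecutive phases form a sweep.

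A pair that starts within one block is updated during the first pass. Any other pair $(x,y)$ has different ids in every phase. If a phase fails to update it, then by lemmas 16 and 17 one of its states is no longer intact at the end of the phase. The number of blocks meeting $B_2(x)$, or the number meeting $B_2(y)$, has therefore increased. Both numbers are nondecreasing and lie between $1$ and $b$, so at most $2b-2$ phases can fail.

Thus $T$ sweeps take $O(T\Delta^{10})$ rounds, and give error at most $\varepsilon_T$ by lemma 3(2). By lemma 3(3), $|\Pi_t|\le\varphi(t)$, so a round that starts at time $t$ ends by time $g(t)$. ∎

**Corollary 19.** Suppose an MDP has out-degree $\Delta$, and its rewards and transition probabilities lie in a set of $\nu\ge2$ values that includes $0$. Then some run of width two reaches error at most $\varepsilon_T$ with at most

$$\operatorname{tow}\big(O(T\Delta^{10})+\log^*(\nu|A|)\big)$$

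steps and blocks, whatever the number of states.

*Proof.* Put $K=\nu^{|A|(\Delta+1)}$. The block of a state in $\Sigma_{t+1}$ is determined by its signature with respect to $\Sigma_t$, since this determines all its earlier signatures. That signature is specified by the rewards, the blocks of at most $\Delta$ successors, and their probabilities under each action.

Hence $|\Sigma_{t+1}|\le K|\Sigma_t|^\Delta$, and we may take $\varphi(t)=K^{(\Delta+1)^t}$. For $t\ge K$ we have $\varphi(t)\le g(t)\le2^{2^{2^t}}$. Apply theorem 18, noting that $\log^*K\le\log^*(\nu|A|)+O(\Delta)$. ∎

## 4 Slowly growing out-degree

In this section, we show that the height in corollary 19 must grow at least linearly with $\Delta$, even at fixed accuracy. The chains of section 2 use a separate transition for each selection of a state. Lemma 5 also allows long lifetimes, provided they are small compared with the number of cells. We use two transitions to make a cell split into exponentially many pieces at the end of its lifetime.

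**Definition 20.** Fix $w\ge2$ and $J\ge1$. Put $m=\lceil\log_2(12w)\rceil$ and $n_i=\operatorname{tow}(i)$. The states of the deterministic MDP $\mathcal D_J$ are the tuples

$$(\lambda,v_1,\dots,v_j),\qquad1\le j\le J.$$

Here $\lambda\in\{0,1\}^m$ is a *label*, and the $v_i$ are binary words with $|v_i|=n_i$ for $i<j$ and $1\le|v_j|\le n_j$.

For $1\le l\le m$, action $e_l$ stays put and pays $\lambda_l$. For $1\le i\le J$, actions $a_i$ and $b_i$ behave as follows.

- If $i\le j$ and $|v_i|\ge2$, they pay $0$ and move to $(\lambda,v_1,\dots,v_{i-1},v_i')$. The word $v_i'$ is $v_i$ without its first letter for $a_i$, and without its last letter for $b_i$.
- If $i=j$ and $|v_j|=1$, they stay put and pay $v_j$ and $1-v_j$ respectively.
- If $i>j$, they stay put and pay $0$.

Let $\Omega$ consist of the states with $j=J$ and $|v_J|=n_J$. Fixing $(\lambda,v_1,\dots,v_k)$ gives the cells of depth $k$ of a tree on $\Omega$, with $N_k=2^{m+n_1+\dots+n_k}$ for $0\le k\le J$. There are $2N_j-2N_{j-1}$ states with exactly $j$ words, so

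$$\operatorname{tow}(J+1)\le|\Omega|\le|S|<2|\Omega|.$$

The out-degree is at most $2J+1\le2\log^*|S|$.

**Lemma 21 (Delayed splitting).** Suppose $x=(\lambda,x_1,\dots,x_J)\in\Omega$ has been selected $r\ge1$ times, and let $k$ be the number of indices $i\le J$ with $n_i\le r$. Call a state an *extension* if it begins with $(\lambda,x_1,\dots,x_k)$.

(1) The block of $x$ is the set $D_r$ of extensions whose further words, if any, are all longer than $r$.

(2) Let $i>k$. Two extensions whose $i$th words have length $r$ and differ lie in different blocks.

*Proof.* We use induction on $r$. For $r=1$ we have $k=0$. The rewards determine exactly the label and the position and value of any word of length one. This gives both statements, and both persist until $x$ is next selected.

If $k=J$, the block is $\{x\}$ and nothing more happens. Otherwise, consider the selection of $D_r$. Its states have equal rewards and stay put under each $e_l$. For $i\le k$, they all have the same successor under $a_i$, and likewise under $b_i$.

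For $i>k$, the actions $a_i,b_i$ keep a state in $D_r$ unless its $i$th word has length exactly $r+1$. In that case both actions leave $D_r$. By (2), the blocks they reach determine the last $r$ letters and the first $r$ letters of that word. So the signature determines the word, which gives (2) for $r+1$.

- If $n_{k+1}>r+1$, the states with the signature of $x$ are those with no further word of length $r+1$.
- If $n_{k+1}=r+1$, they are those whose $(k+1)$st word is $x_{k+1}$ and which have no later word of length $r+1$. Indeed, such states have the same successors as $x$ under $a_{k+1}$ and $b_{k+1}$.

In both cases the new block of $x$ is $D_{r+1}$. ∎

**Theorem 22.** Every run on $\mathcal D_J$ of width $w$ and error less than $\varepsilon_1$ has more than $|S|/4$ singleton blocks.

*Proof.* Two states with different labels have distance $1/(1-\gamma)$, as some action $e_l$ shows. After the first step their computed value is $1$, which leaves error $\varepsilon_1$. So every such pair must be updated again.

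By lemma 21, the run after its first step follows the tree with lifetimes $\ell_k=n_{k+1}$. We have $n_1/N_0=2/N_0$, and $n_{k+1}/N_k=1/N_{k-1}$ for $k\ge1$. By lemma 5, the fraction of $\Omega^2$ updated after the first step with a depth less than $J$ is at most

$$2w\sum_{k=0}^{J-1}\frac{n_{k+1}}{N_k}\le\frac{8w}{2^m}.$$

Pairs with equal labels form a fraction $2^{-m}$ of $\Omega^2$. Since $(8w+1)2^{-m}\le\frac34$, at least a quarter of $\Omega^2$ consists of pairs of singleton blocks. There are therefore at least $|\Omega|/2>|S|/4$ singleton blocks. ∎

**Remark 23.** Fix $T\ge2$, and consider deterministic MDPs with rewards in $\{0,1\}$, out-degree $\Delta$ and at most $\Delta+4$ actions. By corollary 19 and theorem 22, the worst-case number of blocks that the best schedule of width two needs for error $\varepsilon_T$ lies between $\operatorname{tow}(\Omega(\Delta))$ and $\operatorname{tow}(O(\Delta^{10}))$. In this class, the out-degree needed to force $|S|/4$ blocks is therefore polynomial in $\log^*|S|$. We have not determined the exponent.
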